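\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\kmip}{\textup{k-MIP}}
\newcommand{\full}{\textup{full}}

\title{A Short Proof of the k-MIP Approximation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
k-Maximum Inner Product (k-MIP) attention helps graph transformers scale by letting each query attend to only its $k$ highest-scoring keys. De Schouwer, S\'aez de Oc\'ariz Borde and Dong showed that narrow k-MIP transformers nevertheless approximate every full-attention transformer in $L^p$ on compact sets. Their proof appeals to a long construction of Yun et al., which designs an idealized hardmax network and then approximates it by a real one. We give a direct and self-contained proof. It needs one estimate about attention: among $N$ keys, some highest-scoring key receives weight at least $1/N$. If tokens are coded as powers of $N+1$, this lets every token recover the largest code exactly, and $N$ repetitions reveal the whole quantized input. The argument covers every $k\ge1$ and every token dimension $d\ge1$. It uses one head instead of two, MLP width three instead of four, and $N$ attention layers regardless of the accuracy.
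\end{abstract}

\section{Introduction}

Self-attention \citep{vaswani} lets all nodes of a graph communicate directly, and it is a standard component of architectures such as GraphGPS \citep{gps}. Its cost on large graphs has prompted many sparse variants. In k-MIP attention, each query discards all but its $k$ best keys. \citet{source} support this choice with the \emph{k-MIP Approximation Theorem} (their Theorem~2): k-MIP transformers with two heads of size one and MLPs of width four can approximate any full-attention transformer.

Their proof observes that top-$k$ softmax can replace softmax in the universality proof of \citet{yun}. Verifying the theorem therefore means verifying that proof, including its analysis of a long sequence of selective shifts and its passage from modified networks to real ones. In this paper we prove the theorem from the definitions.

We make three contributions.
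\begin{itemize}
\item We show that one k-MIP head, followed by a table lookup, broadcasts the maximum of a finite set of codes \emph{exactly}. No hardmax limit or separation constant is involved.
\item We deduce the k-MIP Approximation Theorem by repeating this step $N$ times. The complete argument is in Appendix~\ref{app:proof} and invokes no earlier approximation or interpolation theorem.
\item We obtain a somewhat stronger statement, with a smaller architecture and a number of attention layers independent of the accuracy.
\end{itemize}

\section{Related work}

We review the attention mechanism first and the available proof techniques second. Appendix~\ref{app:prior} credits the individual ideas that we borrow.

\subsection{k-Maximum inner product attention}

Top-$k$ attention goes back to \citet{zhao}. \citet{source} implemented it with linear memory for graph transformers and stated the approximation theorem. We know of no proof of that theorem other than theirs.

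\subsection{Universality of transformers}

The central task in a universality proof is to make each token aware of the entire input. We distinguish three approaches. (1)~\textbf{Approximating hardmax.} \citet{yun} use $\delta^{-d}+1$ two-head hardmax layers on a grid of mesh $\delta$. \citet{kim} use $2N$ attention layers to memorize finite datasets. \citet{alcalde} interpolate finite datasets for $d\ge2$, with trainable scalings on the residual connections. Each of these works must handle the discrepancy between softmax and hardmax. (2)~\textbf{One dense layer.} \citet{kajitsuka} show that a single softmax layer suffices, through a separation estimate for the Boltzmann operator. \citet{cheng} reach a similar conclusion for $d\ge2$ from analyticity and a controllability theorem. These one-layer arguments let every query see every key, which top-$k$ selection prevents. (3)~\textbf{Prescribed sparsity.} \citet{yunsparse}, \citet{cheng} and \citet{defeo} treat masks that are fixed independently of the input, whereas the k-MIP mask depends on the input.

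Our proof is closest to that of \citet{kim}, who also collect the tokens one maximum at a time. However, we never need the attention output to be close to the maximum. A factor of $N$ is enough.

\section{Method}

After rounding, the tokens lie in a finite set, on which narrow MLP layers can implement any lookup table. We may therefore relabel the tokens as we please between attention layers. We choose labels that differ by factors greater than $N$. A weighted average that gives the largest label weight at least $1/N$ then exceeds every smaller label, and so identifies the largest one. Every token records the identified token as \emph{read}, and the next relabelling ranks the unread tokens above the read ones. After $N$ rounds, every token has read the whole input and can look up its output.

\subsection{k-Maximum inner product self-attention}

The tokens are the rows $x_1,\dots,x_N$ of $X\in\R^{N\times d}$. Vectors in $\R^d$ are rows, $e_1,\dots,e_d$ is the standard basis, and $t_+=\max(t,0)$. A k-MIP head of size $m$ has weights $W_Q,W_K,W_V\in\R^{d\times m}$ and $W_O\in\R^{m\times d}$, and computes
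\begin{equation}
X\mapsto AXW_VW_O,\qquad
A=\operatorname{softmax}\Big(\tfrac1{\sqrt m}\operatorname{top}_k\big(XW_Q(XW_K)^\top\big)\Big).
\end{equation}
Here softmax acts on rows, and $\operatorname{top}_k$ replaces all but the $k$ largest entries of each row by $-\infty$. Ties may be broken by any deterministic rule, taken to be measurable so that the integral in \eqref{eq:main} is defined. Omitting $\operatorname{top}_k$, or taking $k\ge N$, gives full attention.

\section{Expressive power}

We work with the architecture of \citet{source}, which has no normalization, positional encoding or change of embedding dimension.

\begin{definition}[Transformer block]
A block with parameters $(h,m,r)$ first adds to $X$ the outputs of $h$ heads of size $m$. It then applies to every row the residual two-layer MLP
\[
x\mapsto x+(xW_1+b_1)_+W_2+b_2,
\]
where $W_1\in\R^{d\times r}$, $W_2\in\R^{r\times d}$, $b_1\in\R^r$ and $b_2\in\R^d$.
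\end{definition}

\begin{definition}[Transformer classes]
The classes $\cT_{\kmip}^{h,m,r}$ and $\cT_{\full}^{h,m,r}$ consist of the finite compositions of such blocks, with k-MIP heads and full-attention heads respectively.
\end{definition}

A map $f$ is \emph{equivariant} if $f(PX)=Pf(X)$ for all $X$ and all permutation matrices $P$. Matrix norms are entrywise.

\begin{theorem}[k-MIP Approximation Theorem]\label{thm:main}
Let $N,d,k\ge1$, and let $f:\R^{N\times d}\to\R^{N\times d}$ be continuous and equivariant. For every compact $U\subseteq\R^{N\times d}$, every $p\in[1,\infty)$ and every $\epsilon>0$, there is $T\in\cT_{\kmip}^{1,1,3}$, with nonzero attention in only $N$ blocks, such that
\begin{equation}\label{eq:main}
\Big(\int_U\|T(X)-f(X)\|_p^p\,dX\Big)^{1/p}<\epsilon .
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the proof, and Appendix~\ref{app:discussion} examines its scope.

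\paragraph{Recovering the original statement}
Full-attention blocks are continuous and equivariant, so $f$ may be any member of any class $\cT_{\full}^{h,m,r}$. Adding a zero head and a zero hidden unit shows that $\cT_{\kmip}^{1,1,3}\subseteq\cT_{\kmip}^{2,1,4}$. Theorem~\ref{thm:main} therefore contains Theorem~2 of \citet{source}.

\section{Conclusion}

k-MIP transformers are universal because top-$k$ selection always keeps a best key, and the MLP layers can make each token the best key in turn. With widely spaced codes, this procedure is exact for the actual softmax network. All of the approximation error comes from rounding the input.

\paragraph{Limitations}
Our construction uses exact real arithmetic, very large weights and very many MLP layers, so it says nothing about training or efficiency. Like the original theorem, it controls the $L^p$ error and not the uniform error. We do not revisit the separate SEG-WL bound for GraphGPS in \citet{source}.

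\begin{thebibliography}{99}

\bibitem[Alcalde et~al.(2026)]{alcalde}
A.~Alcalde, G.~Fantuzzi and E.~Zuazua.
Exact sequence interpolation with transformers.
\emph{Math. Found. Mach. Learn.} 2, 2, 2026. arXiv:2502.02270.

\bibitem[Cheng et~al.(2025)]{cheng}
J.~Cheng, T.~Lin, Z.~Shen and Q.~Li.
A unified framework for establishing the universal approximation of transformer-type architectures.
\emph{NeurIPS}, 2025. arXiv:2506.23551.

\bibitem[de~Feo(2026)]{defeo}
F.~de~Feo.
Approximation theory for transformers.
arXiv:2612.28866, 2026.

\bibitem[De~Schouwer et~al.(2026)]{source}
J.~De~Schouwer, H.~S\'aez de Oc\'ariz Borde and X.~Dong.
k-Maximum inner product attention for graph transformers and the expressive power of GraphGPS.
arXiv:2604.03815, 2026.

\bibitem[Kajitsuka and Sato(2024)]{kajitsuka}
T.~Kajitsuka and I.~Sato.
Are transformers with one layer self-attention using low-rank weight matrices universal approximators?
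\emph{ICLR}, 2024. arXiv:2307.14023.

\bibitem[Kim et~al.(2023)]{kim}
J.~Kim, M.~Kim and B.~Mozafari.
Provable memorization capacity of transformers.
\emph{ICLR}, 2023.

\bibitem[Ramp\'a\v{s}ek et~al.(2022)]{gps}
L.~Ramp\'a\v{s}ek, M.~Galkin, V.~P.~Dwivedi, A.~T.~Luu, G.~Wolf and D.~Beaini.
Recipe for a general, powerful, scalable graph transformer.
\emph{NeurIPS}, 2022.

\bibitem[Vaswani et~al.(2017)]{vaswani}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N.~Gomez, \L.~Kaiser and I.~Polosukhin.
Attention is all you need.
\emph{NeurIPS}, 2017.

\bibitem[Yun et~al.(2020a)]{yun}
C.~Yun, S.~Bhojanapalli, A.~S.~Rawat, S.~J.~Reddi and S.~Kumar.
Are transformers universal approximators of sequence-to-sequence functions?
\emph{ICLR}, 2020. arXiv:1912.10077.

\bibitem[Yun et~al.(2020b)]{yunsparse}
C.~Yun, Y.-W.~Chang, S.~Bhojanapalli, A.~S.~Rawat, S.~J.~Reddi and S.~Kumar.
$O(n)$ connections are expressive enough: Universal approximability of sparse transformers.
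\emph{NeurIPS}, 2020. arXiv:2006.04862.

\bibitem[Zhao et~al.(2019)]{zhao}
G.~Zhao, J.~Lin, Z.~Zhang, X.~Ren, Q.~Su and X.~Sun.
Explicit sparse transformer: Concentrated attention through explicit selection.
arXiv:1912.11637, 2019.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We first show that $f$ can be computed exactly on distinct tokens from a finite set. We then reduce the theorem to this case by rounding.

\subsection{Preliminary lemmas}

Call a block \emph{tokenwise} if $W_O=0$. Such a block applies the same map to each row. For $\alpha<\beta<\gamma$, the \emph{tent}
\[
\Lambda_{\alpha,\beta,\gamma}(t)=\frac{(t-\alpha)_+-(t-\beta)_+}{\beta-\alpha}-\frac{(t-\beta)_+-(t-\gamma)_+}{\gamma-\beta}
\]
vanishes outside $(\alpha,\gamma)$ and rises linearly from $0$ to $1$ on $[\alpha,\beta]$. It uses three ReLUs, so for all $u,v\in\R^d$ the map
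\begin{equation}\label{eq:tent}
x\mapsto x+\Lambda_{\alpha,\beta,\gamma}(\langle u,x\rangle)\,v
\end{equation}
is a tokenwise block. Every block below has parameters $(1,1,3)$.

\begin{lemma}[Lookup]\label{lem:lookup}
Every map $g:F\to\R^d$ on a finite set $F\subset\R^d$ agrees on $F$ with a composition of tokenwise blocks.
\end{lemma}

\begin{proof}
By first translating $F$ with the bias $b_2$, we may assume that $F$ and $g(F)$ are disjoint. Choose $u$ outside finitely many hyperplanes, so that $\langle u,\cdot\rangle$ is injective on $F\cup g(F)$. For $s\in F$, take \eqref{eq:tent} with $v=g(s)-s$ and a sufficiently narrow tent peaking at $\langle u,s\rangle$. This block sends $s$ to $g(s)$ and fixes every other point of $F\cup g(F)$. Compose these blocks over all $s\in F$.
\end{proof}

\begin{lemma}[One head reveals the maximum]\label{lem:max}
Let $n\ge1$, $B=N+1$, $C=\{B,B^2,\dots,B^n\}$ and $\eta=B^{-n-1}$. There is a k-MIP block that, for all $z_1,\dots,z_N\in C$, sends the rows $z_ie_1$ to rows $y_ie_1$ satisfying
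\begin{equation}\label{eq:decode}
z_i=\lfloor y_i\rfloor,\qquad
\max_j z_j=\min\{c\in C:\ \eta c\ge y_i-\lfloor y_i\rfloor\}.
\end{equation}
\end{lemma}

\begin{proof}
Take $W_Q=W_K=W_V=e_1^\top$, $W_O=\eta e_1$ and a zero MLP. The scores are $z_iz_j$, and
\[
y_i=z_i+\eta w_i,\qquad w_i=\sum_jA_{ij}z_j .
\]
Let $z^*=\max_jz_j$. Since $z_i>0$, the highest scores in row $i$ belong to the keys equal to $z^*$. One of them survives $\operatorname{top}_k$ and has the largest weight in the row, which is at least $1/N$. Hence
\[
z^*/B<z^*/N\le w_i\le z^*,
\]
so $z^*$ is the least element of $C$ that is at least $w_i$. As $z_i$ is an integer and $0<\eta w_i<1$, both identities follow.
\end{proof}

\begin{lemma}[Exact computation on a finite set]\label{lem:finite}
Let $\Sigma\subset\R^d$ be finite and nonempty, and let $f$ be equivariant. Some $T_\Sigma\in\cT_{\kmip}^{1,1,3}$, with nonzero attention in only $N$ blocks, satisfies $T_\Sigma(X)=f(X)$ whenever the rows of $X$ are distinct elements of $\Sigma$.
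\end{lemma}

\begin{proof}
A \emph{state} is a pair $(a,S)$ with $a\in\Sigma$ and $S\subseteq\Sigma$. It is \emph{unread} if $a\notin S$. Let $n$ be the number of states, and code them bijectively by the set $C$ of Lemma~\ref{lem:max}, giving the largest codes to the unread states. A row \emph{holds} the state with code $z$ if it equals $ze_1$.

Suppose that every row holds a state, and apply the block of Lemma~\ref{lem:max}. By \eqref{eq:decode}, the number $y_i$ alone determines both the state $(a,S)$ that row $i$ held and the state $(b,S')$ of largest code among all rows. There are finitely many $N$-tuples of states, and hence finitely many possible values of $y_i$. Lemma~\ref{lem:lookup} thus gives a single lookup that always puts row $i$ in state $(a,S\cup\{b\})$. Call the block followed by this lookup a \emph{round}.

Now let $X$ have distinct rows in $\Sigma$. Use a lookup to put row $i$ in state $(x_i,\emptyset)$, and run $N$ rounds. We claim that after $t$ rounds row $i$ holds $(x_i,S_t)$, where $S_t$ consists of $t$ rows of $X$ and does not depend on $i$. This is true for $t=0$. If it is true for some $t<N$, then some row holds an unread state. The largest code therefore belongs to a state $(x_j,S_t)$ with $x_j\notin S_t$, and the next round adds $x_j$ to the set in every row. This proves the claim.

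Row $i$ thus ends in state $(x_i,\{x_1,\dots,x_N\})$, and this state determines $f(X)_i$. Indeed, suppose that row $j$ of another such input $X'$ ends in the same state. Then $X'=PX$ for a permutation matrix $P$, which moves row $i$ to position $j$ because the rows are distinct. Equivariance gives $f(X')_j=f(X)_i$. A last lookup sends each final state to this value.
\end{proof}

\subsection{Reduction of Theorem~\ref{thm:main} to Lemma~\ref{lem:finite}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a positive integer $R$ with $U\subseteq Q=[-R,R)^{N\times d}$. Let $M$ bound $\|f\|_\infty$ on the closure of $Q$, and let $\omega$ be the modulus of continuity of $f$ there, in the norm $\|\cdot\|_\infty$. For $\delta\in\{1/2,1/3,\dots\}$, put $\Gamma=\delta\mathbb{Z}\cap[-R,R)$. For $X\in Q$, let $\widehat X$ be obtained by rounding each entry down to $\Gamma$. We build $T$ in three stages.

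\emph{Rounding.} For every $a\in\Gamma$ and every coordinate $j$, apply the tokenwise block
\[
x\mapsto x-(\delta-\delta^2)\,\Lambda_{a,\,a+\delta-\delta^2,\,a+\delta}(\langle e_j,x\rangle)\,e_j .
\]
In coordinate $j$, it sends $[a,a+\delta-\delta^2]$ to $a$ and fixes everything outside $(a,a+\delta)$. Together these blocks send $X$ to $\widehat X$, provided that no entry of $X$ lies in a \emph{gap} $(a+\delta-\delta^2,a+\delta)$.

\emph{Evaluation.} Apply $T_\Sigma$ from Lemma~\ref{lem:finite}, with $\Sigma=\Gamma^d$.

\emph{Clipping.} Clip each coordinate to $[-M,M]$ by $t\mapsto t-(t-M)_++(-M-t)_+$. This takes one tokenwise block per coordinate.

Call $X\in Q$ \emph{good} if no entry lies in a gap and the rows of $\widehat X$ are distinct. For good $X$ we have $T(X)=f(\widehat X)$, so $\|T(X)-f(X)\|_\infty\le\omega(\delta)$. For all other $X\in Q$, clipping gives $\|T(X)-f(X)\|_\infty\le2M$.

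If $X$ is uniformly distributed on $Q$, a given entry lies in a gap with probability $\delta$, and two given rows of $\widehat X$ coincide with probability $|\Gamma|^{-d}\le\delta$. So $X$ fails to be good with probability at most $(Nd+N^2)\delta$, and
\begin{equation}\label{eq:error}
\int_U\|T(X)-f(X)\|_p^p\,dX\le Nd\,(2R)^{Nd}\Big(\omega(\delta)^p+(2M)^p(Nd+N^2)\,\delta\Big).
\end{equation}
By uniform continuity, the right-hand side is less than $\epsilon^p$ for small $\delta$.
\end{proof}

\section{Discussion of Theorem~\ref{thm:main}}\label{app:discussion}

\subsection{Key guarantees}

\paragraph{One set of weights for all $k$}
Neither \eqref{eq:decode} nor \eqref{eq:error} involves $k$. Define the lookup in a round on the values of $y_i$ arising for any $k\in\{1,\dots,N\}$, which still form a finite set. The resulting weights satisfy \eqref{eq:main} for every $k$ at once, including full attention.

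\paragraph{Targets defined only on $U$}
Lemma~2 of \citet{source} allows a continuous $f$ that is defined only on $U$ and satisfies $f(PX)=Pf(X)$ whenever $X,PX\in U$. This case also follows. The rule $PX\mapsto Pf(X)$ is well defined and continuous on the finite union of compact sets $\bigcup_PPU$. Tietze's theorem extends it to a continuous map $G$ on $\R^{N\times d}$. The average $\frac1{N!}\sum_PP^{-1}G(PX)$ is continuous, equivariant and equal to $f$ on $U$, so Theorem~\ref{thm:main} applies.

\subsection{Scope and limitations}

Only the number of attention layers is independent of $\epsilon$. The number of tokenwise blocks grows as $\delta$ shrinks. We make no claim that $N$ attention layers or three hidden units are minimal.

\subsection{Relation to prior work}\label{app:prior}

Several ingredients of the proof are known.
\begin{itemize}
\item The plan of rounding, gathering context and looking up the answer is due to \citet{yun}. So is discarding grid matrices with repeated rows.
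\item Extracting the tokens one maximum at a time is the strategy of \citet{kim}.
\item Moving one point per residual layer, as in Lemma~\ref{lem:lookup}, appears in \citet{yun} and \citet{alcalde}.
\item Writing the output of a rank-one head as a small perturbation of the token appears in \citet{kajitsuka}.
\end{itemize}

Our simplification is to recode the entire state of each token as a power of $N+1$ after every head. The crude bound in Lemma~\ref{lem:max} then yields an exact answer, so no error passes from one round to the next and no auxiliary coordinate is needed.

Compared with the route of \citet{source} through \citet{yun}, this removes the selective shifts and the proof that their composition is injective. It also removes the modified network, with its hardmax layers and nonstandard activations, and the limiting argument that returns to a real network. Two side issues disappear as well. First, the selective shifts use query biases \citep[footnote~1]{yun}, which the definition of k-MIP attention does not include. Second, the hardmax of \citet{yun} averages over all maximizers, so it differs from the limit of top-$k$ softmax when more than $k$ keys tie for the maximum. Our head has no bias, and Lemma~\ref{lem:max} holds however ties are broken.

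\end{document}
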